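# Active Learning Beats Every Passive Design for Hölder Regression in Flat Wavelet Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning cannot improve the minimax rate of regression over a Hölder class. We ask whether looking at the labels has any asymptotic value when the inputs are uniform and the noise is Gaussian with known, constant variance. We show that it does. In every dimension and at every smoothness, a two stage algorithm has worst case risk a constant factor below that of **every** passive design, including clustered and randomized designs. This holds for Hölder balls defined by Haar wavelets, or by Meyer wavelets with a sufficiently narrow transition band. The main new tool is a tangent inequality for the minimum mean square error, which controls all passive designs at once. For the classical Lipschitz ball we prove a weaker result in every dimension: active learning beats random sampling when risk is averaged over budgets from $n$ to $2n$.

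## 1 Introduction

We study regression with a fixed budget of labels, where the learner decides which points to label. An active learner may use the labels it has already seen. A passive learner must commit to all of its points in advance.

Our starting point is the work of Goetz, Tewari and Zimmerman [7]. Since rates cannot improve for Lipschitz functions [3], they pursue constants. They derive an oracle allocation of labels to the leaves of a tree, and approximate it in two stages. They also remark, informally, that reusing the first stage labels can sometimes let an active algorithm outperform the oracle. This raises a basic question. Is active regression only a way to estimate a good passive design, or can it do something that no passive design can?

A comparison with random sampling cannot answer this. Passive designs may vary on the scale at which the function is resolved, and we show that such designs can already beat random sampling (Proposition 5.4). The comparison has to include all of them.

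We proceed in two steps. First we bound the risk of every passive design from below (Theorem 4.3). For the Haar basis, whose coefficients are contrasts between sibling cells of a dyadic tree, the bound is asymptotically exact. Second we give a form of uncertainty sampling whose worst case risk falls below this bound (Theorem 5.1). Both steps use a basis whose squares sum to a nearly constant function on each level, which we call flat. The Haar basis and Meyer bases with narrow transition bands qualify.

For the Haar basis the same gain holds against a passive oracle that knows a continuous noise profile (Corollary 5.5). Finally, a different argument treats the classical Lipschitz ball, for averaged risk and against random sampling only (Theorem 5.6).

## 2 Setting and background

We observe $Y_i=f(X_i)+\sigma(X_i)\epsilon_i$ for $i\le n$, with $X_i\in[0,1)^d$ and independent standard normal $\epsilon_i$. The risk is $E\int(\hat f-f)^2p_X$. We treat the pool as unlimited, so any point can be queried. Outside Section 5.3 we take $p_X\equiv1$ and $\sigma\equiv1$.

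A design is *passive* if $(X_1,\dots,X_n)$ is independent of the noise and has any joint law not depending on $f$. It is *active* if each $X_i$ may depend on earlier labels. *Random* sampling draws the $X_i$ independently from $p_X$. The minimax risks over designs and estimators satisfy $R_n^{\rm act}\le R_n^{\rm pass}\le R_n^{\rm rand}$.

**Hölder balls.** A tensor product wavelet basis consists of the constant function and wavelets $\psi_a$, $a\in\mathcal A_j$, $j\ge0$. Level $j$ has $N_j=(2^d-1)2^{jd}$ elements. For known $s,L>0$ our function class is

$$\mathcal H=\Big\{\theta_0+\sum_a\theta_a\psi_a:\ \theta_0\in\mathbb R,\ \ |\theta_a|\le L2^{-j(s+d/2)}\text{ for }a\in\mathcal A_j\Big\}.$$

This is the usual wavelet definition of a Hölder ball [1, 4], with the mean left free.

We use the Haar basis or a periodized Meyer basis [13]. A Meyer basis of *width* $\nu\in(0,1/6]$ comes from a smooth even $\hat\varphi\ge0$ that vanishes for $|\omega|\ge\frac12+\nu$ and satisfies $\sum_k\hat\varphi(\omega+k)^2=1$. Its wavelet has Fourier transform

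$$\hat\psi(\omega)=e^{-i\pi\omega}\hat\varphi(\omega/2)\big(\hat\varphi(\omega-1)+\hat\varphi(\omega+1)\big).$$

For every width, the coefficient bound defines an equivalent seminorm on the periodic Hölder–Zygmund space of order $s$.

**Proposition 2.1.** *For the Haar basis let $\eta=j_0=0$. For a Meyer basis let $\eta=3((1+3\nu)^d-1)$ and $j_0=\lceil\log_2(1/\nu)\rceil$.*

*(a) For $j\ge j_0$ and all $x$, $\ \big|\sum_{a\in\mathcal A_j}\psi_a(x)^2-N_j\big|\le\eta N_j$.*

*(b) For $j\ge j_0$ and $a\in\mathcal A_j$, $\ \int\psi_a^4\ge12^{-d}N_j$.*

*(c) The constant and the wavelets of levels below $J$ remain orthonormal under the uniform law on the grid $\{0,\frac1m,\dots,\frac{m-1}m\}^d$ whenever $2^{J+1}$ divides $m$. The projection $f_J$ onto them satisfies $\|f-f_J\|_\infty=O(2^{-Js})$ uniformly on $\mathcal H$.*

**The bounded normal mean.** Let $\rho(\tau)$ be the minimax squared error for $\theta\in[-\tau,\tau]$ given $y=\theta+\xi$, $\xi\sim N(0,1)$. We use these classical facts [2, 11].

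- There is a unique least favourable prior $\pi_\tau$, and its posterior mean $\delta_\tau$ is minimax.
- The risk $r_\tau(\theta)$ of $\delta_\tau$ equals $\rho(\tau)$ on a finite *contact set* in $[-\tau,\tau]$, which supports $\pi_\tau$.
- For $\tau\le1$ the prior is uniform on $\{\pm\tau\}$, so $\delta_\tau(y)=\tau\tanh(\tau y)$.

The posterior variance is $\delta_\tau'(y)$. Put $\mu(\tau)=E[\delta_\tau'(y)^2]$ under $\pi_\tau$. Then $\rho\le\min(1,\tau^2)$ and $\mu\le\min(3,\tau^4)$.

For a reference sample size $n_1$ define

$$\tau_j=\sqrt{n_1}\,L2^{-j(s+d/2)},\qquad \mathsf R=\sum_{j\ge j_0}N_j\,\rho(\tau_j),\qquad \mathsf S=\sum_{j\ge j_0}N_j\,\mu(\tau_j).$$

Let $j_*$ be the first level with $\tau_j\le1/2$, and put $N=N_{j_*}$. For large $n_1$ we have $\tau_{j_*}>2^{-1-s-d/2}$, and the terms of both sums are bounded by $N$ times a geometrically decaying function of $|j-j_*|$. Hence $\mathsf R\asymp\mathsf S\asymp N$, with constants depending only on $d$ and $s$.

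## 3 Related work on Active Learning

Castro, Willett and Nowak [3] showed that active and passive learning have the same rate on Hölder classes. Faster rates are known under extra structure, such as piecewise constancy [3], sparsity [10] or detectable spatial inhomogeneity [1].

Work on constants estimates a good allocation or sampling density and then imitates it [6, 7, 14, 19]. The benchmark there is an oracle design, whereas we aim to go below the best design fixed in advance.

In Gaussian white noise, minimax risk over a coefficient box is a sum of bounded normal mean risks [4, 5]. Our passive bound extends this formula to arbitrary designs, using the derivative identities of [9]. Our second stage is uncertainty sampling [12], and its benefit for a two point prior goes back to sequential testing [18]. The difficulty is to keep that benefit in the worst case, when every label is shared among many coefficients.

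## 4 Passive label querying algorithms

### 4.1 A single coefficient

For a bounded random variable $U$ and independent $\xi\sim N(0,1)$, let

$$M(t)=E\operatorname{Var}(U\mid\sqrt t\,U+\xi).$$

An uneven design gives different coefficients different values of $t$. If $M$ were convex this could never help, but convexity fails for general priors. It holds in the following approximate form.

**Lemma 4.1.** *For every bounded $U$ and $t>0$,*

$$4t^3M''(t)\ \ge\ -t^2M'(t)-\tfrac3{25}\big(1-tM(t)\big).$$

This suffices for the least favourable priors, even though they are not known explicitly.

**Theorem 4.2.** *Let $U\sim\pi_\tau$, for any $\tau>0$. Then $M(t)\ge\rho(\tau)-\mu(\tau)(t-1)$ for all $t\ge0$.*

### 4.2 Optimal passive risk

**Theorem 4.3.** *For all $n$ and all $n_1>0$,*

$$n_1R_n^{\rm pass}\ \ge\ \mathsf R-\Big((1+\eta)\frac n{n_1}-1\Big)\mathsf S .$$

**Corollary 4.4.** *For the Haar basis a regular grid is asymptotically optimal among all passive designs, and*

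$$R_n^{\rm pass}\sim\frac1n\sum_{j\ge0}N_j\,\rho\big(\sqrt n\,L2^{-j(s+d/2)}\big).$$

Thus, in a flat basis, enlarging a passive budget by a fraction $\lambda$ lowers the scaled risk $\mathsf R$ by at most about $\lambda\mathsf S$. We now obtain more from the same extra labels.

## 5 Active learning algorithm

The first stage samples a grid. At level $j_*$ the hardest coefficients are the two extreme values, and an estimate near zero leaves the sign in doubt. The second stage favours the places where this happened. We abbreviate $\delta_{\tau_j}$ to $\delta$, and the correction function $h_{\tau_j}$ of Lemma 5.2 to $h$.

---

**Algorithm 1:** Two stage uncertainty sampling

**Input:** Budget $n$, ratio $\lambda_0\in(0,1/2]$, integers $\ell<\ell'$.

*Stage 1.* Let $J=\lceil(\log_2n)/(s+d)\rceil$. Let $m$ be the largest multiple of $2^{J+1}$ with $m^d\le n/(1+\lambda_0)$. Put $n_1=m^d$ and $\lambda=n/n_1-1$. Query the grid. For the constant and all levels below $J$, compute

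$$y_a=n_1^{-1/2}\sum_{i\le n_1}Y_i\psi_a(X_i),\qquad \tilde f=n_1^{-1/2}\sum_ay_a\psi_a .$$

*Stage 2.* With $g(y)=\operatorname{sech}^4(\tau_{j_*}y)$ and $\chi_b=(\psi_b^2-1)/(3N)$, draw the remaining points independently from the density

$$w=1+\sum_{b\in\mathcal A_{j_*}}g(y_b)\chi_b .$$

Compute

$$u_a=n_1^{-1/2}\sum_{i>n_1}\psi_a(X_i)\big(Y_i-\tilde f(X_i)\big),\qquad G_{ab}=\int w\psi_a\psi_b,\qquad c_a=\sum_{b\ne a}\frac{\partial G_{ab}}{\partial y_b}.$$

**Output:** $\hat f=n_1^{-1/2}\sum_a\hat\vartheta_a\psi_a$, where for $a\in\mathcal A_j$

$$\hat\vartheta_a=\begin{cases}\delta(y_a)+\delta'(y_a)(u_a+\lambda c_a)+\lambda G_{aa}h(y_a),&|j-j_*|\le\ell,\\ \delta(y_a),&\ell<|j-j_*|\le\ell',\\ y_a,&j<j_*-\ell'\ \text{(and for the constant)},\\ 0,&j>j_*+\ell'.\end{cases}$$

---

If $\eta\le1$ then $\sum_b|\chi_b|\le1$, so $w$ is a density bounded by $2$. As $n\to\infty$ we have $\lambda\to\lambda_0$, $J-j_*\to\infty$ and $2^{Jd}=o(n)$. Our main result is the following.

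**Theorem 5.1.** *For every $d\ge1$ and $s>0$ there are $\gamma,\nu_0>0$ such that, for the Haar basis and for every Meyer basis of width at most $\nu_0$, and for every $L>0$,*

$$\limsup_{n\to\infty}\frac{R_n^{\rm act}}{R_n^{\rm pass}}\le1-\gamma .$$

*Algorithm 1 achieves this bound, with parameters depending only on $d$ and $s$.*

### 5.1 Reusing data

The first stage labels determine both the estimates and the density $w$. This couples the coefficients. The term $c_a$ cancels the coupling to first order, through Stein's identity [16]. The term $h$ turns a gain on average under $\pi_\tau$ into a gain in the worst case.

For $y=\theta+\xi$ and a bounded function $h$, define

$$\Gamma=2\big(\delta_\tau(y)-\theta\big)\big(h(y)-\delta_\tau'(y)\xi\big)+\delta_\tau'(y)^2 .$$

For $\tau\le1/2$ let $g_\tau(y)=\operatorname{sech}^4(\tau y)$ and $\beta(\tau)=\tau^4\operatorname{Var}(g_\tau(\tau+\xi))>0$.

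**Lemma 5.2.** *Fix a compact interval $T\subset(0,\infty)$ and $\iota>0$. There are $\alpha_0>0$ and uniformly bounded functions $h_\tau$ such that, for $\tau\in T$, $|\theta|\le\tau$ and $0\le\alpha\le\alpha_0$,*

$$r_\tau(\theta)+\alpha E_\theta\Gamma\le\rho(\tau)-\alpha(\mu(\tau)-\iota).\tag{1}$$

*If also $\tau\le1/2$, then*

$$r_\tau(\theta)+\alpha\operatorname{Cov}_\theta(g_\tau(y),\Gamma)\le\rho(\tau)-\alpha(\beta(\tau)-\iota).\tag{2}$$

Inequality (1) gives the return available to a passive design. Inequality (2) gives the additional return from looking at the labels. Let $\beta_*$ be the minimum of $12^{-d}\beta(\tau)/3$ over $\tau\in[2^{-1-s-d/2},1/2]$.

**Lemma 5.3.** *For each $\iota>0$ the parameters of Algorithm 1 can be chosen, depending only on $d,s,\iota$, so that whenever $\eta\le1$,*

$$n_1\sup_{f\in\mathcal H}E\|\hat f-f\|_2^2\le\mathsf R-\lambda(1-\eta)\mathsf S-\lambda(\beta_*-\iota)N+o(N).$$

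### 5.2 Comparison with random sampling

For smooth wavelets, beating random sampling needs no feedback.

**Proposition 5.4.** *For every Meyer basis and all $d,s,L$, $\ \limsup_nR_n^{\rm pass}/R_n^{\rm rand}<1$.*

So for Meyer bases of small width, all three minimax risks are separated by constant factors.

### 5.3 The heteroskedastic case

**Corollary 5.5.** *Use the Haar basis. Let $p_X$ and $\sigma$ be positive and continuous on $[0,1]^d$, and known to both learners. Then Theorem 5.1's bound on $R_n^{\rm act}/R_n^{\rm pass}$ holds with the same $\gamma$.*

In this class, the advantage over the oracle suggested in [7] appears in the leading term of the minimax risk.

### 5.4 The classical Lipschitz ball

Let $\mathcal L$ be the class of $1$-Lipschitz functions on $[0,1]^d$ bounded by $1$. It has no product structure, and we prove less for it. For a procedure that outputs $\hat f_k$ after $k$ labels, consider

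$$\sup_{f\in\mathcal L}\ \frac1n\sum_{k=n}^{2n-1}E\|\hat f_k-f\|_2^2 .$$

Write $\bar R_n^{\rm act}$ and $\bar R_n^{\rm rand}$ for its minimax values.

**Theorem 5.6.** *For every $d\ge1$, $\ \limsup_n\bar R_n^{\rm act}/\bar R_n^{\rm rand}<1$. It suffices to sample $n$ points at random and then sample uniformly from a subset chosen from their labels.*

## 6 Conclusion and further directions

On the Hölder balls of Theorem 5.1, active learning achieves a risk that no passive design attains, even when the noise level and smoothness are known. The gain arises because posterior variance under a least favourable prior depends on the labels. This mechanism is absent for the Gaussian priors behind Pinsker's bound [15].

We have not optimized $\gamma$, and the value our proof yields is small. We also do not compare against all passive designs for general wavelet bases or for the classical Lipschitz norm. Those comparisons, and the exact active constant, are natural next targets.

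## References

[1] A. D. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 2013.

[2] G. Casella and W. Strawderman. Estimating a bounded normal mean. *Ann. Statist.*, 1981.

[3] R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NeurIPS*, 2005.

[4] D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[5] D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.

[6] S. Efromovich. Sequential design and estimation in heteroscedastic nonparametric regression. *Sequential Anal.*, 2007.

[7] J. Goetz, A. Tewari and P. Zimmerman. Active learning for non-parametric regression using purely random trees. *NeurIPS*, 2018.

[8] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

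[9] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory*, 2011.

[10] J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.

[11] I. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*, Chapter 4. Book draft, 2019.

[12] D. Lewis and W. Gale. A sequential algorithm for training text classifiers. *SIGIR*, 1994.

[13] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[14] D. Panknin, K.-R. Müller and S. Nakajima. Optimal sampling density for nonparametric regression. arXiv:2105.11990, 2021.

[15] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[16] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

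[17] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[18] A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. *Ann. Math. Statist.*, 1948.

[19] Z. Zhao and W. Yao. Sequential design for nonparametric inference. *Canad. J. Statist.*, 2012.

## 7 Appendix

### 7.1 Proof of Proposition 2.1

Each Haar wavelet has modulus $2^{jd/2}$ on a dyadic cube of side $2^{-j}$, and each cube carries $2^d-1$ of them. All three claims follow. Now consider a Meyer basis.

(a) In one dimension the periodized scaling functions are

$$\varphi_{jk}(x)=2^{-j/2}\sum_{r\in\mathbb Z}\hat\varphi(r2^{-j})e^{2\pi ir(x-k2^{-j})}.$$

Summing their squares over $k$ gives

$$\sum_k\varphi_{jk}(x)^2=2^j+2e_j\cos(2\pi2^jx),\qquad e_j=\sum_r\hat\varphi(r2^{-j})\hat\varphi(r2^{-j}-1).\tag{3}$$

The sum $e_j$ has at most $2\nu2^j+1$ nonzero terms, each at most $1/2$. So $2e_j\le3\nu2^j$ for $j\ge j_0$.

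Let $D_j$ be the product of (3) over the $d$ coordinates. It is the diagonal of the projection kernel onto the constant and the levels below $j$, so $\sum_{a\in\mathcal A_j}\psi_a^2=D_{j+1}-D_j$. Claim (a) follows because $(2^d+1)/(2^d-1)\le3$.

(b) After a translation, each one dimensional factor $\phi$ of $\psi_a$ has Fourier coefficients in $[0,2^{-j/2}]$ whose squares sum to one. Hence $\|\phi\|_\infty\ge2^{j/2}$. The function $\phi^2$ has at most $6\cdot2^j$ frequencies, so Cauchy–Schwarz gives $\|\phi\|_\infty^4\le6\cdot2^j\int\phi^4$. Therefore $\int\psi_a^4\ge6^{-d}2^{jd}\ge12^{-d}N_j$.

(c) A product of two of the listed functions has frequencies below $2^{J+1}$ in each coordinate, so the grid integrates it exactly. Rapid decay gives $\sum_{a\in\mathcal A_j}|\psi_a|=O(2^{jd/2})$, and summing over $j\ge J$ bounds the tail. ∎

### 7.2 Proof of Lemma 4.1

Rescaling $U$ reduces the claim to $t=1$. Let $y=U+\xi$ have density $p$, and put $z=y-E[U\mid y]=-p'/p$. Let $V,\kappa_3,\kappa_4$ be the conditional cumulants of $U$ of orders two to four. As functions of $y$,

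$$z'=1-V,\qquad V'=\kappa_3,\qquad \kappa_3'=\kappa_4.$$

Integration by parts gives $E[F']=E[zF]$ for the functions $F$ used below. By [9],

$$M'(1)=-EV^2,\qquad M''(1)=E[2V^3-\kappa_3^2].$$

Conditional Cauchy–Schwarz gives Pearson's inequality $\kappa_3^2\le V(\kappa_4+2V^2)$. Hence

$$(V^2)''=2\kappa_3^2+2V\kappa_4\ge4\kappa_3^2-4V^3.$$

Two integrations by parts give $E(V^2)''=E[V^2(z^2-1+V)]$. Combining these,

$$4M''(1)\ge EV^2-E[V^2z^2-3V^3].$$

Expanding $(z^2-5V)^2(z^2+15V)\ge0$ yields

$$125(V^2z^2-3V^3)\le z^6+5z^4V.$$

Finally, taking $F=z^5,z^3,z$ in turn,

$$E[z^6+5z^4V]=5Ez^4=15E[z^2(1-V)]\le15Ez^2=15(1-M(1)).\qquad∎$$

### 7.3 Proof of Theorem 4.2

Write $\rho=M(1)$ and $\mu=-M'(1)$. For $\tau\le1$ the prior has two points, and direct calculation gives

$$M(t)=\tau^2e^{-t\tau^2/2}\,E\operatorname{sech}(\tau\sqrt t\,\xi).$$

The function $\operatorname{sech}$ is the characteristic function of a random variable $\zeta$. So $M(t)=\tau^2Ee^{-t\tau^2(1+\zeta^2)/2}$, which is convex and lies above its tangent.

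For $\tau>1$, the same formula and $\cosh x\le e^{x^2/2}$ give

$$\rho\ge\rho(1)\ge(2e)^{-1/2}>0.65^2 .$$

Let $T(t)=\rho+\mu(1-t)$ and $D=M-T$. We claim that $D''(t)>0$ whenever $t>0$, $D'(t)=0$ and $D(t)\ge0$.

At such a point Jensen's inequality gives $\mu=-M'(t)\ge M(t)^2$, so $T(t)\le\sqrt\mu$. Thus $t\ge t_1$, where $T(t_1)=\sqrt\mu$. Note that

$$v:=t_1\sqrt\mu=\rho/\sqrt\mu+\sqrt\mu-1\ge2\sqrt\rho-1\ge0.3 .$$

By Lemma 4.1,

$$4t^3D''(t)\ge\mu t^2+0.12\,tT(t)-0.12=0.88\,\mu t^2+0.12(\rho+\mu)t-0.12 .$$

The right side increases with $t>0$. At $t_1$ it equals $v^2+0.12v-0.12\ge0.006$, which proves the claim.

In particular $t=1$ is a strict local minimum of $D$, with $D(1)=0$. Moving away from $1$ in either direction, the next critical point would have $D>0$ and $D''\le0$. The claim rules this out. So $D\ge0$ on $(0,\infty)$, and also at $0$ by continuity. ∎

### 7.4 Proof of Theorem 4.3

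Draw $\sqrt{n_1}\,\theta_a\sim\pi_{\tau_j}$ independently for $a\in\mathcal A_j$, $j\ge j_0$. Set the other coefficients to zero. A passive design is independent of these draws.

To bound the error on $\theta_a$, reveal the design and all other coefficients. What remains is a Gaussian observation of $\sqrt{n_1}\,\theta_a$ with precision

$$t_a=n_1^{-1}\sum_{i\le n}\psi_a(X_i)^2 .$$

By Parseval's identity and Theorem 4.2, the Bayes risk times $n_1$ is at least

$$\sum_{j\ge j_0}\sum_{a\in\mathcal A_j}\big[\rho(\tau_j)-\mu(\tau_j)(Et_a-1)\big].\tag{4}$$

Proposition 2.1(a) gives $\sum_{a\in\mathcal A_j}t_a\le(1+\eta)N_j\,n/n_1$ for every design. ∎

### 7.5 Proof of Corollary 4.4

We analyse Stage 1 for both kinds of basis, since Lemma 5.3 uses it too. By Proposition 2.1(c), $y_a=\vartheta_a+\xi_a$ with deterministic $\vartheta_a$ and independent standard normal $\xi_a$. Put $\Delta_a=|\vartheta_a-\sqrt{n_1}\,\theta_a|$. Bessel's inequality on the grid gives

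$$\sum_a\Delta_a^2\le n_1\|f-f_J\|_\infty^2=o(N),\qquad n_1\|f-E\tilde f\|_2^2=o(N),\tag{5}$$

because $N\asymp n_12^{-2sj_*}$ and $J-j_*\to\infty$. All remainders are uniform over $\mathcal H$.

By (5) we may measure errors from $\vartheta_a$ in place of $\sqrt{n_1}\,\theta_a$, at total cost $o(N)$. On levels with $|j-j_*|\le\ell'$ we have $|r_{\tau_j}'(\theta)|\le C(1+|\theta|)$, so

$$r_{\tau_j}(\vartheta_a)\le\rho(\tau_j)+C(\Delta_a+\Delta_a^2).$$

These excess terms also sum to $o(N)$.

Use $\delta(y_a)$ on these levels, $y_a$ on coarser levels and $0$ on finer levels. The risk times $n_1$ is then at most

$$\mathsf R+C_{d,s}\big(2^{-d\ell'}+2^{-2s\ell'}\big)N+o(N).\tag{6}$$

For the Haar basis take $n_1\sim n$ and let $\ell'\to\infty$. This matches Theorem 4.3. Since $\rho$ is continuous and the tails are geometric, we may replace $n_1$ by $n$ in $\mathsf R$. ∎

### 7.6 Proof of Lemma 5.2

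Fix $\tau$ and let $\mathcal C$ be the contact set. Under $\pi_\tau$ we have $E[\delta-\theta\mid y]=0$ and $E[(\delta-\theta)\xi\mid y]=\delta'$. So for every $h$,

$$E[\Gamma\mid y]=-\delta'(y)^2.\tag{7}$$

We first choose $h$ so that $E_\theta\Gamma=-\mu$ on $\mathcal C$. Consider the linear map $h\mapsto(E_\theta[(\delta-\theta)h])_{\theta\in\mathcal C}$ on bounded functions. Let $\phi$ be the standard normal density. A vector $(k_\theta)$ annihilates the range exactly when

$$\sum_\theta k_\theta(\delta(y)-\theta)\phi(y-\theta)\equiv0.$$

In that case $q=\sum_\theta k_\theta\phi(\cdot-\theta)$ solves $q'=(\delta-y)q$. The marginal density of $y$ solves the same linear equation, so $k$ is a multiple of $\pi_\tau$. The range therefore contains every vector of $\pi_\tau$-mean zero. By (7), $(E_\theta\Gamma+\mu)_{\theta\in\mathcal C}$ computed with $h=0$ is such a vector. A bounded $h$ cancels it.

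For $\tau\le1/2$ and $|\theta|\le\tau$,

$$r_\tau''(\theta)=2E_\theta\big[(1-\delta')^2+(\delta-\theta)\delta''\big]\ge2(1-\tau^2)^2-8\tau^4>0.$$

Hence $\mathcal C=\{\pm\tau\}$, and by symmetry we may take $h=0$. Since $\delta'^2=\tau^4g_\tau$, symmetry and (7) also give $\operatorname{Cov}_\theta(g_\tau,\Gamma)=-\beta(\tau)$ on $\mathcal C$.

It follows that (1), and (2) when it applies, hold strictly on $[-\tau,\tau]$ for some small $\alpha>0$. Near $\mathcal C$ this is continuity, and away from $\mathcal C$ the risk $r_\tau$ is bounded away from $\rho$.

Uniqueness of the least favourable prior makes $\tau\mapsto\pi_\tau$ weakly continuous. So the strict inequalities persist for nearby $\tau$, with the same $h$ and $\alpha$. Both inequalities are affine in $\alpha$ and hold at $\alpha=0$, so they hold for all smaller $\alpha$. Finite covers of $T\cap(0,1/2]$ and $T\cap[1/2,\infty)$ finish the proof. ∎

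### 7.7 Proof of Lemma 5.3

Let $\mathcal W$ be the set of indices with $|j-j_*|\le\ell$. The other indices were handled in Section 7.5.

**The second stage.** Conditional on Stage 1,

$$u_a=\lambda\sqrt{n_1}\int w\psi_a(f-E\tilde f)-\lambda\sum_bG_{ab}\xi_b+\zeta_a .$$

Here $\zeta_a$ has mean zero and variance at most $\lambda\int w\psi_a^2\big(1+(f-\tilde f)^2\big)$.

By (5) and Bessel's inequality, the squares of the first term sum to $o(N)$. Also

$$E\|f-\tilde f\|_2^2=o(1)+2^{Jd}/n_1=o(1),\qquad \sum_{a\in\mathcal W}\psi_a^2=O(N).$$

So the variance bound may be replaced by $\lambda G_{aa}$ at total cost $o(N)$. Up to $o(N)$, the error on $\mathcal W$ is therefore at most

$$\sum_{a\in\mathcal W}E\Big[(\delta(y_a)-\vartheta_a+\lambda B_a)^2+\lambda G_{aa}\delta'(y_a)^2\Big],\tag{8}$$

where

$$B_a=\delta'(y_a)\Big(c_a-\sum_bG_{ab}\xi_b\Big)+G_{aa}h(y_a).$$

**Second order terms.** Split $\sum_b\xi_b\psi_b=\Xi_*+\Xi'$, where $\Xi_*$ is the part at level $j_*$. Since $\Xi'$ is independent of $w$, we have $E\langle w\psi_a,\Xi'\rangle^2\le4$. Bessel's inequality gives $\sum_aE\langle w\psi_a,\Xi_*\rangle^2\le4N$.

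Apart from a bounded diagonal term, $c_a$ is the coefficient of $\psi_a$ in the function $\sum_{b\in\mathcal A_{j_*}}g'(y_b)\chi_b\psi_b$. This function is bounded by $2\sqrt{2N}$, because $|g'|\le2$, $\sum_b|\chi_b|\le1$ and $\psi_b^2\le2N$. Using Bessel's inequality again,

$$\sum_{a\in\mathcal W}EB_a^2\le CN,$$

where $C$ depends only on $d,s,\ell$ and the bound on $h$.

**First order terms.** Let $F(y_a)=(\delta(y_a)-\vartheta_a)\delta'(y_a)$. For $b\ne a$, Stein's identity in $\xi_b$ gives

$$E[F(y_a)G_{ab}\xi_b]=E\big[F(y_a)\,\partial G_{ab}/\partial y_b\big].$$

These terms cancel against $c_a$. The coefficient of $\lambda$ in the $a$-th term of (8) is thus $E[G_{aa}\Gamma_a]$, where $\Gamma_a$ is $\Gamma$ evaluated at $(y_a,\vartheta_a)$.

Since $G_{aa}=1+\sum_bg(y_b)\int\chi_b\psi_a^2$ and the $y_b$ are independent,

$$E[G_{aa}\Gamma_a]=EG_{aa}\,E\Gamma_a+K_a\operatorname{Cov}(g(y_a),\Gamma_a).$$

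Here $K_a=0$ off level $j_*$. On that level Proposition 2.1 gives

$$\tfrac13\,12^{-d}-o(1)\le K_a=\frac{\int\psi_a^4-1}{3N}\le1 .$$

Apply Lemma 5.2 with tolerance $\iota'$, and suppose $4\lambda\le\alpha_0$. Off level $j_*$ use (1) with $\alpha=\lambda EG_{aa}$. On level $j_*$ average (1) at $\alpha=2\lambda EG_{aa}$ with (2) at $\alpha=2\lambda K_a$. In both cases

$$r_{\tau_j}(\vartheta_a)+\lambda E[G_{aa}\Gamma_a]\le\rho(\tau_j)-\lambda\mu(\tau_j)EG_{aa}-\lambda K_a\beta(\tau_{j_*})+3\lambda\iota'+C(\Delta_a+\Delta_a^2).\tag{9}$$

The last term allows $\vartheta_a$ to lie outside $[-\tau_j,\tau_j]$, since the left sides of (1) and (2) have $\theta$-derivatives of at most linear growth. It sums to $o(N)$. Flatness gives

$$\sum_{a\in\mathcal A_j}G_{aa}=\int w\sum_{a\in\mathcal A_j}\psi_a^2\ge(1-\eta)N_j.$$

**Choice of parameters.** Choose them in this order:

1. $\ell$, so that levels outside $\mathcal W$ contribute at most $\iota N/4$ to $\mathsf S$.
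2. $\iota'$, so that $3\iota'|\mathcal W|\le\iota N/4$. This fixes $h$, $\alpha_0$ and $C$.
3. $\lambda_0$, so that $4\lambda_0<\alpha_0$ and $C\lambda_0<\iota/4$.
4. $\ell'$, so that the middle term of (6) is at most $\lambda_0\iota N/4$.

None of these choices depends on the basis or on $L$. Summing (9) proves the lemma. ∎

### 7.8 Proof of Theorem 5.1

Apply Lemma 5.3 with $\iota=\beta_*/2$. For large $n$ we have $\lambda\le1$, so Theorem 4.3 gives

$$n_1R_n^{\rm pass}\ge A:=\mathsf R-(\lambda+2\eta)\mathsf S.$$

The worst case risk of Algorithm 1, times $n_1$, is at most

$$A+3\eta\mathsf S-\lambda_0\beta_*N/2+o(N).$$

Recall that $\mathsf R,\mathsf S\le C_{d,s}N$. Choose $\nu_0$ so that $\eta\le1$ and $3\eta C_{d,s}\le\lambda_0\beta_*/4$. The Haar basis satisfies this with $\eta=0$. Since $A\le C_{d,s}N$, the theorem holds with $\gamma=\lambda_0\beta_*/(4C_{d,s})$. ∎

### 7.9 Proof of Proposition 5.4

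We have $\mu(\tau_{j_*})\ge c>0$ and $\mu(\tau_j)\le\tau_j^4$. So some level $i>j_*$, at bounded distance from $j_*$, satisfies $\mu(\tau_{i-1})-\mu(\tau_i)\ge c'>0$.

Run Algorithm 1 with the fixed density $w(x)=1+\cos(2\pi2^ix_1)$. This design is passive. The proof of Lemma 5.3 applies with $c_a=K_a=0$, and no longer needs $\eta\le1$. By (3) the first order gain is $\lambda$ times

$$\sum_{j\ge j_0}\mu(\tau_j)\int w\,(D_{j+1}-D_j)=\mathsf S+\big(\mu(\tau_{i-1})-\mu(\tau_i)\big)2^{i(d-1)}e_i .$$

This exceeds $\mathsf S+c''N$ for large $n$, because $2^{-i}e_i\to\int\hat\varphi(\omega)\hat\varphi(\omega-1)\,d\omega>0$. Taking $\iota=c''/2$, the scaled risk is at most $\mathsf R-\lambda\mathsf S-\lambda c''N/2+o(N)$.

Under random sampling $Et_a=1+\lambda$, so (4) gives $n_1R_n^{\rm rand}\ge\mathsf R-\lambda\mathsf S$. ∎

### 7.10 Proof of Corollary 5.5

First suppose $p_X$ and $\sigma$ are constant on the dyadic cubes $Q$ of a fixed level $i$. After rescaling, each cube carries the problem already studied, with radius $L_Q=L2^{-is}/\sigma_Q$. Define

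$$F_Q(x)=\frac{p_Q\sigma_Q^2|Q|}{x}\sum_jN_j\,\rho\big(\sqrt x\,L_Q2^{-j(s+d/2)}\big).$$

Theorem 4.2 supplies a supporting line to $F_Q$ at every $x>0$, with slope continuous in $x$. Hence $F_Q$ is convex and differentiable.

Let $(x_Q)$ minimize $\sum_QF_Q(x_Q)$ subject to $\sum_Qx_Q=n$. Since $F_Q(x)\asymp x^{-2s/(2s+d)}$ for $x\ge1$, each $x_Q\asymp n$. So the slopes $F_Q'(x_Q)$ are all equal.

On each cube use the prior of Section 7.4 with $n_1=x_Q$, independently across cubes. By (4), a passive design placing $n_Q$ points in $Q$ has Bayes risk at least

$$\sum_Q\big[F_Q(x_Q)+F_Q'(x_Q)(En_Q-x_Q)\big]=\sum_QF_Q(x_Q).$$

By Theorem 5.1 and Corollary 4.4, running Algorithm 1 on each cube with $\lfloor x_Q\rfloor$ labels achieves $1-\gamma+o(1)$ times this sum.

For continuous $p_X$ and $\sigma$, bound each above and below by dyadic step functions within a factor $1+\iota$. Both minimax risks are monotone in $p_X$ and in $\sigma$, since the learner can add noise. As $\rho$ is nondecreasing, the two resulting values of $\min\sum_QF_Q$ differ by a factor at most $(1+\iota)^3$. Let $\iota\to0$. ∎

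### 7.11 Proof of Theorem 5.6

Put $b=n^{-1/(d+2)}$. Constants $c,C$ depend only on $d$. We use two standard facts [17]: $\bar R_n^{\rm rand}\asymp b^2$, and a clipped regressogram of side about $b$ on $n$ random points has pointwise fourth moment error $O(b^4)$.

Restrict estimates to $[-1,1]$. The risk functions of randomized procedures of the stated form are a convex set of continuous functions on the compact set $\mathcal L$. By the minimax theorem it suffices to achieve Bayes risk $(1-\gamma')\bar R_n^{\rm rand}$ under each prior, with $\gamma'>0$ independent of the prior and of large $n$.

Fix a prior. Let $V_k(x)$ be the posterior variance of $f(x)$ after $k$ random labels, and put $M_k=E\int V_k$. If the average of $M_k$ over $n\le k<2n$ is below $\bar R_n^{\rm rand}/2$, random sampling suffices. Otherwise, as $M_k$ is nonincreasing and at most $Cb^2$, there is $c_1=c_1(d)\in(0,1)$ with

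$$M_k\ge c_1b^2\quad\text{for }n\le k\le(1+c_1)n.\tag{10}$$

**Step 1: find blocks that need no more labels.** Fix a large integer $K$. Divide the cube into equal blocks of side $\sim Kb$, and each block into $q=K^{2d}$ equal cells. Except with exponentially small probability, every cell contains at least $n'\sim b^{-2}K^{-d}/2$ of the first $n$ points. Condition on such a design and use $n'$ points from each cell.

Process the blocks in order, conditioning on all labels and random choices in earlier blocks. In the current block let $u$ and $z$ be the vectors of cell averages of $f(X_i)/b$ and $Y_i/b$. Then $z-u\sim N(0,vI_q)$ with $v\to2K^d$.

Let $u^\circ,z^\circ$ be their projections orthogonal to the constant vector. The Lipschitz condition gives $|u^\circ|\le D$ for some $D=D(K,d)$. The map $z^\circ\mapsto E[u^\circ\mid z^\circ]$ is bounded by $D$ and has divergence $\operatorname{tr}\operatorname{Cov}(u^\circ\mid z^\circ)/v$. By the divergence theorem, this trace averages at most $vDq/T$ over the centred ball of radius $T$. Choose $T=T(K,d)$ to make the average at most $1/K$.

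On that ball the conditional density $p$ of $z^\circ$ is at least some $p_0(K,d)>0$, whatever the prior. *Drop* the block with probability $p_0/p(z^\circ)$ if $z^\circ$ lies in the ball. The conditional probability of dropping is then a constant $\alpha=\alpha(K,d)>0$, so blocks are dropped independently. On the exceptional designs, drop blocks by independent coin flips with probability $\alpha$.

Given that a block is dropped, $z^\circ$ is uniform on the ball. So $u^\circ$ can be estimated with mean squared error at most $1/K$. The mean of $z$ estimates the mean of $u$ with independent error of variance $v/q\le C/K$. Also $f/b$ varies by at most $C/K$ on a cell. Therefore the union $\mathcal D$ of the dropped blocks satisfies

$$E\int_{\mathcal D}V_n\le C\alpha b^2/K.\tag{11}$$

**Step 2: dropping them costs little.** Continue to offer uniform points, but label only those outside $\mathcal D$. Let $V_k'$ be the posterior variance after $k$ offers in total. Put $M_k'=E\int V_k'$, so $M_k'\ge M_k$. Bound (11) also holds for each $V_k'$.

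Suppose $f(x)$ has posterior variance $V$ and fourth central moment $m_4$. A label at $x$ carries information $\frac12\int_0^1M(t)\,dt$ about $f$, where $M$ is the error curve of $f(x)$ under the posterior [8]. Since $M(0)=V$ and $0\le-M'\le m_4$, this information lies in $[V/2-m_4/4,\ V/2]$. Comparison with the regressogram gives $Em_4=O(b^4)$.

Omitting labels cannot increase information. Applying the chain rule to offers $n+1,\dots,2n$ gives

$$\sum_{k=n}^{2n-1}E\int_{\mathcal D^c}V_k'\le\sum_{k=n}^{2n-1}M_k+O(nb^4).$$

Together with (11),

$$\sum_{k=n}^{2n-1}M_k'\le\sum_{k=n}^{2n-1}M_k+C\alpha nb^2/K+O(nb^4).\tag{12}$$

**Step 3: the saved labels gain more.** By the Lipschitz condition, the posterior covariance of $f(x)$ and $f(x')$ is at least $V_k'(x)-\sqrt{V_k'(x)}\,|x-x'|$. It is thus at least $V_k'(x)/2$ on a set of $x'$ of volume at least $cV_k'(x)^{d/2}$. A linear update from one label at $x$ therefore lowers the integrated error by at least $cV_k'(x)^{2+d/2}$.

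For large $K$ and $n\le k\le(1+c_1)n$, Jensen's inequality with (10) and (11) gives

$$M_k'-M_{k+1}'\ge c\,b^{4+d}=c\,b^2/n.$$

With $n+i$ labels the learner can always process $i$ further offers, so its risk is at most $M_{n+i}'$. Except with exponentially small probability, $\mathcal D$ has volume at least $3\alpha/4$. Hence for $c_1n/4\le i\le c_1n/2$ the learner can process $\lfloor(1+\alpha/2)i\rfloor$ offers, with failure probability $o(b^2)$. For these $i$ its risk is at most $M_{n+i}'-c\alpha b^2+o(b^2)$.

By (12), its averaged Bayes risk is at most

$$\frac1n\sum_{k=n}^{2n-1}M_k-\alpha b^2\Big(c-\frac CK\Big)+o(b^2).$$

The first term is at most $\bar R_n^{\rm rand}\asymp b^2$. Choosing $K>2C/c$ completes the proof. ∎
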